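# Proportionally Fair Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We carry proportional fairness from clustering to low-rank approximation and multi-task regression. When $n$ points share a $k$-dimensional subspace, any $\ell n/k$ of them are entitled to $\ell$ dimensions. The subspace is $\rho$-proportional if no such group can use its entitlement to bring every member more than $\rho$ times closer. We show that in Euclidean space a $6$-proportional subspace always exists and can be computed in polynomial time, with no extra dimensions and no enlargement of the groups. A factor above $1$ is unavoidable. For slightly larger groups, one ordered basis is approximately proportional at every rank. For general norms, we show that the best factor is $\sqrt k$ up to logarithms.

## 1 Introduction

Chen, Fain, Lyu and Munagala [1] call a clustering with $k$ centers proportional if no $n/k$ points would all be better served by a center of their own. They prove that every metric instance has a $(1+\sqrt2)$-approximately proportional clustering. The guarantee names no protected groups, opens no extra centers, and covers every group large enough to deserve a center. They close by asking whether the idea can be adapted to tasks such as regression.

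We prove a guarantee of the same strength for fitting a subspace. This is the problem behind principal component analysis (PCA) and behind regression with shared features.

For example, suppose that half of the points lie at $e_1$, a quarter at $10e_2$, and a quarter at $10e_3$. With $k=2$, PCA keeps $e_2$ and $e_3$. It discards everything about half of the population, although that half could be represented perfectly with one of the two dimensions.

The new difficulty is that dimensions are complementary. A group that prefers $\ell$ new centers contains a sufficiently large subgroup that prefers one of them, and the Greedy Capture algorithm of [1] relies on this. In contrast, an $\ell$-dimensional subspace can fit a group perfectly while no smaller subspace is of much use.

### 1.1 Preliminaries and Definition of Proportionality for Subspaces

The agents $i\in[n]$ are nonzero points $a_i$ of a finite-dimensional real normed space. The cost $d_i(V)$ of a linear subspace $V$ is its distance from $a_i$.

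**Definition 1.** A subspace $V$ with $\dim V\le k$ is **$\rho$-proportional** if, for every subspace $W$ of dimension $\ell\ge1$ and every $S\subseteq[n]$ with $|S|\ge \ell n/k$, some $i\in S$ has $d_i(V)\le\rho\, d_i(W)$.

Equivalently, $V$ is within a factor $\rho$ of every $\ell$-dimensional subspace, point by point, with fewer than $\ell n/k$ exceptions. Lowering the group size to $\ell n/(k+1)$ would rule out every finite $\rho$, as $k+1$ equal groups on orthogonal axes show.

**Regression.** Suppose that $n$ least-squares tasks share a design matrix and must share $k$ linear features, with each task fitting its own coefficients. The features span a subspace $V$ of the column space. If $a_i$ is the vector of fitted values of task $i$ under the full design, its excess squared loss is $d_i(V)^2$. Definition 1 thus entitles any $\ell n/k$ tasks to $\ell$ features of their choice.

**Conventions.** Our algorithms meet their guarantees *up to $\varepsilon$*, meaning that $\varepsilon\|a_i\|$ is added to the right side, for any chosen $\varepsilon\in(0,1)$. Polynomial time means a number of arithmetic operations and eigendecompositions polynomial in $n$, the dimension, and $\log(1/\varepsilon)$. The subspaces of dimension at most $k$ form a compact set on which each $d_i$ is continuous, so letting $\varepsilon\to0$ gives existence with no additive term.

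We write $|\cdot|$ for Euclidean length and $P_W$ for orthogonal projection onto $W$. For matrices, $\|\cdot\|$ is the operator norm. The coordinate projection onto $S$ is $I_S$.

### 1.2 Results and Outline

In Section 2 we show that exactly proportional subspaces need not exist. We then prove our main result, Theorem 1: in Euclidean space, a $6$-proportional subspace can be computed in polynomial time.

In Section 3 we construct a fair analogue of the ordered list of principal components. For any chosen $\rho>1$, every prefix of the list is $\rho$-proportional for groups enlarged by a factor $(\rho/(\rho-1))^2$.

In Section 4 we show that, unlike in clustering, the geometry matters. In the worst normed spaces the best factor lies between $\Omega(\sqrt{k/\log k})$ and $O(\sqrt k\log k)$. Deviations of bounded dimension can still be held to a constant factor in every norm.

### 1.3 Related Work

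**Proportional Clustering.** Micha and Shah [2] sharpened the results of [1] for particular metrics. Cookson, Deltl and Oh raised the general lower bound to $2.1508$ [3] and obtained the tight factor $2$ when all agents are feasible centers [4]. Like [4], our upper bounds in Section 4 start from Scarf's existence theorem.

**Fair Resource Allocation.** Jiang, Munagala and Wang [5] prove that stable outcomes exist for arbitrary monotone preferences when coalitions must be $32$ times larger than their entitlements require. Our main results keep entitlements exact. Core stability in federated learning [6] scales a coalition's utility rather than its resources.

**Fair and Robust PCA.** Fair PCA [7, 8] and its nested variant [9] balance the errors of groups given in advance. Hardt and Moitra [10] recover a subspace containing more than its share of the points, under general position or determinant gap assumptions. Bhaskara and Kumar [11] approximate the total error of the inliers, using extra dimensions and extra outliers. Our guarantee is pointwise, holds against all subspaces at once, and assumes nothing about the data.

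**Techniques.** Algorithm 1 is a constrained form of Tyler's iteration [12], which is closely related to Forster's transform [13]. Truncating random sign sums is borrowed from proofs of Grothendieck's inequality [14]. Section 3 uses ridge leverage scores [15]. Section 4 uses random norms in the style of Gluskin [16] and the triangular matrices of the reduced basis method [17].

## 2 Existence and Computation of Proportional Subspaces

In this section and the next, the space is Euclidean $\mathbb R^D$ and $k<D$. Rescaling a point does not affect Definition 1, so we take $|a_i|=1$. We first show that some approximation is necessary.

**Claim 1.** *For $\rho<\sqrt{7/6}$, a $\rho$-proportional subspace need not exist.*

*Proof.* In each of two orthogonal planes in $\mathbb R^4$, place three unit vectors that sum to zero. Let $k=3$, so that any two agents are entitled to a line.

Given $V$, take a unit vector $u\perp V$. Its projection onto one of the planes has squared length at least $1/2$. Order the agents of that plane so that the values $|\langle a_i,u\rangle|$ are $x\ge y\ge x-y$. These are lower bounds on their costs, and their squares sum to $2(x^2-xy+y^2)\ge3/4$.

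Let $w=ya_1-xa_2$. Since $x/2\le y\le x$,
$$|w|^2=x^2+xy+y^2\ge\tfrac73(x^2-xy+y^2)\ge\tfrac78 .$$
The line through $w$ is at distances $\sqrt3x/(2|w|)$ and $\sqrt3y/(2|w|)$ from $a_1$ and $a_2$. Both agents improve by a factor of at least $2|w|/\sqrt3\ge\sqrt{7/6}$. ∎

### 2.1 Computing a 6-Approximate Proportional Subspace

**Theorem 1.** *Every Euclidean instance has a $6$-proportional subspace. One can be computed up to $\varepsilon$ in deterministic polynomial time.*

The algorithm reweights the agents and then rounds the spectrum of the reweighted data. Given weights $\omega_i>0$, let $A=\sum_i\omega_ia_ia_i^\top$. Let $\hat A$ be $A$ with every eigenvalue below $1$ raised to $1$. The *share* of agent $i$ is
$$\tau_i=\omega_i\,a_i^\top\hat A^{-1}a_i .$$
One can think of an eigenvector with eigenvalue $\lambda$ as bought to the extent $\min(1,\lambda)$, and of $\tau_i$ as the amount that agent $i$ pays. Algorithm 1 equalizes these payments.

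> **Algorithm 1: Share Balancing**
>
> 1. Set $\eta=1/(14k)$, $\mu=e^\eta k/n$, $\Omega=20/\varepsilon^2$, and $\omega_i=\Omega$ for all $i$.
> 2. Compute $\hat A$, and set $\omega_i'=\min\{\Omega,\ \mu/(a_i^\top\hat A^{-1}a_i)\}$ for all $i$.
> 3. If $|\log(\omega_i/\omega'_i)|\le\eta$ for all $i$, return $\omega$. Otherwise set $\omega\gets\omega'$ and go to line 2.

**Lemma 1.** *Algorithm 1 stops after $O(nkD\log(n\Omega))$ iterations. Its output has $\sum_i\tau_i\le k+\frac16$, and every agent has $\tau_i\ge k/n$ or $\omega_i\ge\Omega/2$.*

*Proof.* For $0<\omega_i\le\Omega$ and $M\succeq I$, define
$$\Phi(\omega,M)=\operatorname{tr}(M^{-1}A)+\log\det M-\mu\sum_i\log\omega_i .$$
Fix $\omega$, and write $X=M^{-1}$ in an eigenbasis of $A$. By Hadamard's inequality, the first two terms are at least $\sum_r(\lambda_rX_{rr}-\log X_{rr})$, where $0<X_{rr}\le1$. Hence $M=\hat A$ minimizes $\Phi$.

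Now fix $M=\hat A$, and let $c_i=a_i^\top\hat A^{-1}a_i$ and $y_i=\omega_i/\omega_i'$. Replacing $\omega_i$ by $\omega_i'$ lowers $\Phi$ by
$$c_i\omega_i'(y_i-1)-\mu\log y_i\ \ge\ \mu(y_i-1-\log y_i).$$
The inequality holds because either $c_i\omega'_i=\mu$, or $c_i\omega_i'<\mu$ and $y_i\le1$. Every iteration but the last therefore lowers $\Phi$ by at least $\mu\eta^2/3$. The quantity $\Phi+n\mu\log\Omega$ is nonnegative and starts at no more than $D(1+\log(n\Omega))$. This bounds the number of iterations.

At termination, $\tau_i\le e^\eta\mu=e^{2\eta}k/n\le(k+\frac16)/n$. If $\omega_i'<\Omega$, then $\tau_i\ge e^{-\eta}\mu=k/n$. Otherwise $\omega_i\ge e^{-\eta}\Omega\ge\Omega/2$. ∎

Many more than $k$ directions may be almost fully bought, and dropping any one of them may ruin some coalition. The next lemma removes the excess dimensions without doing so.

**Lemma 2** (proved in Section 2.2)**.** *Given weights with $\sum_i\tau_i\le k+\frac16$, one can compute in polynomial time a subspace $V$ with $\dim V\le k$ such that:*

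*(a) $\omega_id_i(V)^2\le10$ for every $i$;*

*(b) whenever $\sum_{i\in S}\tau_i\ge\dim W$,*
$$\sum_{i\in S}\omega_id_i(V)^2\le35\sum_{i\in S}\omega_id_i(W)^2 .$$

*Proof of Theorem 1.* Apply Lemma 2 to the output of Algorithm 1. Let $\dim W=\ell$ and $|S|\ge\ell n/k$. If some $i\in S$ has $\omega_i\ge\Omega/2$, then $d_i(V)\le\varepsilon$ by (a). Otherwise $\sum_{i\in S}\tau_i\ge\ell$, and (b) gives an agent $i\in S$ with $d_i(V)\le\sqrt{35}\,d_i(W)$. ∎

### 2.2 Proof of Lemma 2

#### 2.2.1 Step 1: Splitting a Coalition and Grouping the Spectrum

The two lemmas in this step are used again in later sections.

**Lemma 3.** *Let $B$ have columns $b_1,\dots,b_n$, and let $K$ satisfy $0\preceq K\preceq I$ and $K\preceq B^\top B$. Let $\dim W\le\ell$ and $\delta=\sum_{i\in S}\operatorname{dist}(b_i,W)^2$. Then $I_S=R+T$ for mutually orthogonal projections $R,T$ with*
$$\|BT\|_F^2\le\delta,\qquad \operatorname{tr}R(I-K)\le\delta+\ell-\sum_{i\in S}K_{ii}.$$
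*In particular, $\sum_{i\in S}K_{ii}\le\ell+\delta$.*

*Proof.* Let $R$ project onto the row space of $P_WBI_S$. This space has dimension at most $\ell$ and is supported on $S$. Put $T=I_S-R$. Then $P_WBT=0$, so
$$\|BT\|_F^2\le\|(I-P_W)BI_S\|_F^2=\delta .$$
It follows that $\operatorname{tr}TK\le\delta$. Finally, $0\le\operatorname{tr}R(I-K)=\operatorname{tr}R-\operatorname{tr}I_SK+\operatorname{tr}TK$. ∎

**Lemma 4.** *Let $q_1,\dots,q_D\in[0,1]$ have sum at least $D-k-\frac16$, and let $j=D-k-|\{r:q_r\ge\frac16\}|$. If $j\ge1$, then the set $H=\{r:0<q_r<\frac16\}$ contains disjoint groups $G_1,\dots,G_{2j}$ with weights $w_t=\sum_{r\in G_t}q_r\ge\frac13$.*

*Proof.* The set $H$ has weight at least $j-\frac16$. Fill groups one at a time, closing each as soon as its weight reaches $\frac13$. Each closed group weighs less than $\frac12$, and less than $\frac13$ is left over. If there are $m$ groups, then $m/2+\frac13>j-\frac16$, so $m\ge2j$. ∎

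#### 2.2.2 Step 2: Constructing the Subspace

Let $B$ have columns $\sqrt{\omega_i}\,a_i$. Let $u_1,\dots,u_D$ be orthonormal eigenvectors of $A=BB^\top$, and write $B=\sum_{\lambda_r>0}\sqrt{\lambda_r}\,u_rf_r^\top$ with the $f_r\in\mathbb R^n$ orthonormal. The matrix
$$K=B^\top\hat A^{-1}B=\sum_{\lambda_r>0}\min(1,\lambda_r)f_rf_r^\top$$
has diagonal $\tau$ and satisfies the hypotheses of Lemma 3. The numbers $q_r=\max(0,1-\lambda_r)$ sum to $D-\sum_i\tau_i$, so Lemma 4 applies to them. Define
$$L=\operatorname{span}\{u_r:\lambda_r\le\tfrac56\},\qquad \Pi=\sum_{\lambda_r>5/6}f_rf_r^\top .$$

We discard $L$ and must then discard $j$ more dimensions. If $j\le0$, take $V=L^\perp$ and omit all terms involving $Y$ and $\Gamma$ below. Otherwise, for each group choose independent random signs and set
$$z_t=\sum_{r\in G_t}\pm\sqrt{q_r/w_t}\;f_r,\qquad \sigma_{ti}^2=\mathbb E\,z_{ti}^2=\frac1{w_t}\sum_{r\in G_t}q_rf_{ri}^2 .$$
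The vectors $z_t$ are orthonormal for every choice of signs, and $\sum_i\sigma_{ti}^2=1$.

Obtain $y_t$ by truncating each coordinate $z_{ti}$ to $[-c\sigma_{ti},c\sigma_{ti}]$, where $c^2=3/2$. We have $|z|-c\sigma\le z^2/(4c\sigma)$ and $\mathbb Ez_{ti}^4\le3\sigma_{ti}^4$. Hence
$$|z_t-y_t|^2\le\sum_{i:\,\sigma_{ti}>0}\frac{z_{ti}^4}{24\sigma_{ti}^2},$$
and the right side has expectation at most $\frac18$. It is a polynomial of degree four in the signs, so the method of conditional expectations finds signs that make it at most $\frac18$.

Let $Z$ and $Y$ have columns $z_t$ and $y_t$, and let $\Delta=Z-Y$. Since $\|\Delta\|_F^2\le j/4$, at most $j$ singular values of $\Delta$ exceed $\frac12$. Choose a $2j\times j$ matrix $C$ with orthonormal columns and $\|\Delta C\|\le\frac12$, and set
$$\Gamma=\sum_{\lambda_r>5/6}\lambda_r^{-1/2}u_rf_r^\top YC,\qquad V=(L+\operatorname{range}\Gamma)^\perp .$$

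The columns of $Z$ lie in the span of $\{f_r:r\in H\}$, and $\lambda_r<1$ for $r\in H$. So for every $v\in\mathbb R^j$,
$$|\Gamma v|\ge|Z^\top YCv|=|Cv-Z^\top\Delta Cv|\ge|v|/2 .$$
Thus $\Gamma$ has rank $j$. Its range is orthogonal to $L$, so $\dim V=k$. With $P=I-P_V$, and using $\Pi Z=Z$, we also obtain
$$P\preceq P_L+4\Gamma\Gamma^\top,\qquad B^\top\Gamma=\Pi YC=YC+(I-\Pi)\Delta C. \tag{1}$$

#### 2.2.3 Step 3: Bounding the Cost

Since $\|YC\|\le\frac32$, equation (1) gives $\|PB\|^2\le1+9$. This proves (a).

For (b), let $\delta=\sum_{i\in S}\omega_id_i(W)^2$, and take $R,T$ from Lemma 3, so that $\operatorname{tr}R(I-K)\le\delta$. Define
$$x=\|R(I-\Pi)\|_F^2,\qquad s=\sum_{r\in H}q_r|I_Sf_r|^2 .$$
Because $I-K\succeq\frac16(I-\Pi)+\sum_{r\in H}q_rf_rf_r^\top$, we have
$$\frac x6+\sum_{r\in H}q_r|Rf_r|^2\le\delta .$$
For $r\in H$ we have $q_r\le\lambda_r/5$, so $\sum_{r\in H}q_r|Tf_r|^2\le\|BT\|_F^2/5\le\delta/5$. Together these give
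$$x\le6\delta,\qquad s+\frac x6\le\frac65\delta. \tag{2}$$

The truncation ensures that $\|I_SY\|_F^2\le\frac32\sum_t\sum_{i\in S}\sigma_{ti}^2\le\frac92s$. By (1),
$$\|RB^\top\Gamma\|_F\le\|I_SY\|_F+\|R(I-\Pi)\|_F\,\|\Delta C\|\le\sqrt{9s/2}+\sqrt x/2 .$$
Also $\|P_LBR\|_F^2\le\frac56x\le5\delta$. By (1), Cauchy–Schwarz and (2),
$$\begin{aligned}
\sum_{i\in S}\omega_id_i(V)^2&=\|PBT\|_F^2+\|PBR\|_F^2\\
&\le\delta+5\delta+\big(\sqrt{18s}+\sqrt x\big)^2\\
&\le6\delta+24\,(s+x/6)\ \le\ 34.8\,\delta .
\end{aligned}$$
This proves Lemma 2. ∎

## 3 Proportionality at Every Rank at Once

PCA returns an ordered list of directions, so the rank can be chosen afterwards. We can keep this feature by slightly enlarging the coalitions.

**Theorem 2.** *Fix $\rho>1$ and let $\gamma=(\rho/(\rho-1))^2$. There are nested subspaces $V_1\subset\dots\subset V_{D-1}$ with $\dim V_k=k$ and the following property. For every $k$, every $W$ of dimension $\ell\ge1$, and every $S$ with $|S|\ge\gamma\ell n/k$, some $i\in S$ has $d_i(V_k)\le\rho\,d_i(W)$. The subspaces can be computed up to $\varepsilon$ in polynomial time.*

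*Proof.* We now use the shares $\tau_i=\omega_ia_i^\top(I+A)^{-1}a_i\le1$. Let $\mu_k=(1-1/\rho)k/n$ and $\Omega=\rho/\varepsilon^2$.

*Weights.* Start with all weights equal to $\mu_1$. In phase $k=1,\dots,D-1$, while some agent has $\tau_i<\mu_k$ and $\omega_i<\Omega$, multiply its weight by $1+1/D$. Weights only grow, so there are polynomially many updates.

An update raises that agent's share by a factor of at most $1+1/D$ and raises no other share. At the end of phase $k$, therefore, every share is at most $(1+1/D)\mu_k$, and $\tau_i\ge\mu_k$ unless $\omega_i\ge\Omega$. Let $A_k$ be the matrix $A$ at that time. Its eigenvalues satisfy
$$\sum_r\frac{\lambda_r}{1+\lambda_r}=\sum_i\tau_i<(1-1/\rho)(k+1).$$
So at most $k$ of them reach $\rho-1$. Hence $J_k=(\rho-1)I-A_k$ has at least $D-k$ positive eigenvalues, and $J_1\succeq J_2\succeq\cdots$.

*Nesting.* Starting from $U_D=\{0\}$, we build $U_k\supset U_{k+1}$ of dimension $D-k$ on which $J_k$ is positive definite. By induction and monotonicity, $J_k$ is positive definite on $U_{k+1}$. Counting dimensions, the span of the positive eigenvectors of $J_k$ contains a nonzero $y$ with $J_ky\perp U_{k+1}$. Since $y^\top J_ky>0$, we have $y\notin U_{k+1}$, and $U_k=U_{k+1}+\mathbb Ry$ is as required. Let $V_k=U_k^\perp$.

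*Proportionality.* Use the weights at the end of phase $k$. Every unit vector $u\in U_k$ has $u^\top(I+A_k)u\le\rho$. Cauchy–Schwarz gives $\omega_i\langle a_i,u\rangle^2\le\rho\tau_i$, and so $\omega_id_i(V_k)^2\le\rho\tau_i$.

If some $i\in S$ has $\omega_i\ge\Omega$, then $d_i(V_k)\le\varepsilon$. Otherwise
$$\tau(S):=\sum_{i\in S}\tau_i\ge|S|\mu_k\ge\frac{\ell}{1-1/\rho}.$$
Suppose that every $i\in S$ had $\rho\,d_i(W)<d_i(V_k)$. Lemma 3, with $b_i=\sqrt{\omega_i}\,a_i$ and $K=B^\top(I+A_k)^{-1}B$, would give $\tau(S)<\ell+\tau(S)/\rho$. This contradicts the last display. ∎

## 4 Proportionality in General Normed Spaces

The constant factor for clustering holds in every metric. For subspaces, no constant holds in every norm.

**Theorem 3.** *For infinitely many $k$, there is an instance in a normed space on which every $\rho$-proportional subspace has $\rho=\Omega(\sqrt{k/\log k})$.*

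*Proof.* Let $m$ be a large multiple of $5$. Set $n=3m^2$, $k=9m/5$, and $\theta=C_0\sqrt{(\log m)/m}$ for a large constant $C_0$.

*Choosing vectors.* Given unit vectors $g_1,\dots,g_n\in\mathbb R^m$, call $i$ *typical* for an $m\times m$ matrix $T$ if
$$|\langle g_i,Tg_i\rangle-\operatorname{tr}T/m|\le\theta\quad\text{and}\quad|\langle g_i,Tg_h\rangle|\le\theta\ \text{ for all }h\ne i .$$
We claim that the vectors can be chosen so that every $T$ with $\|T\|\le1$ has at most $m^2/30$ atypical indices.

Draw them independently and uniformly from the sphere. If the claim fails, it fails with threshold $\theta/2$ for a matrix in a fixed $\theta/4$-net of the operator unit ball, of size at most $(12/\theta)^{m^2}$. Assign each atypical $i$ an index $h(i)$ that witnesses its failure, with $h(i)=i$ for the first condition. A loopless graph of out-degree at most one is $3$-colorable. So there is a set $F$ of at least $m^2/90$ atypical indices in which every $i$ has $h(i)=i$ or $h(i)\notin F$.

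Fix the net matrix, $F$ and $h$, and condition on the vectors outside $F$. The failures in $F$ are then independent. By concentration on the sphere, each has probability at most $2e^{-c\theta^2m}$ for an absolute constant $c>0$. The total probability is at most
$$(12/\theta)^{m^2}(n+1)^n\big(2e^{-c\theta^2m}\big)^{m^2/90},$$
which is below $1$ for large $C_0$. This proves the claim.

*The instance.* Split the agents into groups $G_1,G_2,G_3$ of size $m^2$, with indices taken modulo $3$. In $\mathbb R^m\otimes\mathbb R^3$, for $i\in G_j$, set
$$a_i=g_i\otimes e_j,\qquad s_i=g_i\otimes(e_j-e_{j-1}).$$
The unit ball of the norm is the convex hull of the vectors $\pm s_i$ and the Euclidean ball of radius $\theta$. The subspace $W_j=\mathbb R^m\otimes e_j$ has cost $0$ on $G_j$ and cost at most $1$ on $G_{j+1}$. Any $5m^2/3$ agents are entitled to it.

*The contradiction.* Suppose that $V$ is $\rho$-proportional for $\rho=1/(250\theta)\ge1$. Let $P$ be the Euclidean projection onto $V^\perp$, with $m\times m$ blocks $P_{\alpha\beta}$. The $3\times3$ matrix $M_{\alpha\beta}=\operatorname{tr}P_{\alpha\beta}/m$ satisfies $0\preceq M\preceq I$ and $\operatorname{tr}M\ge6/5$. Its middle eigenvalue is therefore at least $1/10$. Let $z$ be a unit eigenvector for its smallest eigenvalue.

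Fix $j$. More than $m^2/3$ agents of $G_j\cup G_{j+1}$ have $d_i(V)\le\rho\,d_i(W_j)$, so one such agent $i$ is typical for all nine blocks. For this agent,
$$a_i-\sum_hc_hs_h-y\in V\quad\text{with}\quad\sum_h|c_h|\le\rho,\quad|y|\le\rho\theta .$$
If $i\in G_j$, take $y$ and all $c_h$ to be zero, and put $p=e_j$. If $i\in G_{j+1}$, put $p=e_{j+1}-c_i(e_{j+1}-e_j)$. In both cases $p_{j+2}=0$, and $|p|\ge1/\sqrt3$ because the coordinates of $p$ sum to $1$.

Take the inner product of the displayed vector with $P(g_i\otimes e_\alpha)$. The result is zero, so typicality gives $|(Mp)_\alpha|\le(1+3\rho)\theta$ for each $\alpha$. Hence $|Mp|\le7\rho\theta$, and the sine of the angle between $p$ and $z$ is at most $70\sqrt3\rho\theta<\frac12$. It follows that $|z_{j+2}|<\frac12$. This holds for all three values of $j$, which contradicts $|z|=1$. ∎

### 4.1 A Nearly Matching Upper Bound

We use Scarf's lemma in the form given by Aharoni and Fleiner [18]. Consider a finite hypergraph, possibly with parallel edges, in which each vertex linearly orders its edges. Then there are nonnegative edge weights with total at most $1$ at each vertex, such that every edge $e$ has a vertex where the total is exactly $1$ and no edge of positive weight is ranked below $e$.

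**Lemma 5.** *Let $\mathcal F$ be a finite family of pairs $(S,W)$ with $\mu|S|\ge\dim W\ge1$. Let $f$ be a positive function and $\varepsilon>0$. There are weights $z_{S,W}\ge0$, a set $N^*\subseteq[n]$, and radii $r_i>0$ for $i\in N^*$ such that:*

*(a) $\sum z_{S,W}\dim W\le\mu n$;*

*(b) for each $i\in N^*$, the pairs with $i\in S$ have total weight $1$, and those of positive weight satisfy $f(\dim W)\,d_i(W)\le r_i$;*

*(c) every $(S,W)\in\mathcal F$ has a witness, meaning an agent $i\in S\cap N^*$ with $r_i\le f(\dim W)\,d_i(W)+\varepsilon$.*

*Proof.* Treat each pair as an edge on $S$. Agent $i$ prefers edges with a smaller score $f(\dim W)d_i(W)$, breaking ties arbitrarily. Apply Scarf's lemma, and let $N^*$ be the set of agents with total weight $1$. Let $r_i$ be $\varepsilon$ plus the largest score of an edge of positive weight at $i$. This gives (b) and (c). For (a), $\sum z_{S,W}\dim W\le\mu\sum z_{S,W}|S|\le\mu n$. ∎

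By compactness, it suffices to prove each of the next two theorems against an arbitrary finite family of deviations, with an additive error that vanishes with $\varepsilon$.

**Theorem 4.** *For $k\ge2$, every instance in every normed space has an $O(\sqrt k\log k)$-proportional subspace.*

*Proof.* Take finitely many pairs $(S,W)$ with $|S|\ge n\dim W/k$, and let $\mu=(k+\frac16)/n$. Add all pairs $(S',W)$ with $S'\subseteq S$ and $\mu|S'|\ge\dim W$. Apply Lemma 5 with $f=1$, and put $b_i=a_i/r_i$ for $i\in N^*$.

An original pair of dimension $\ell$ has fewer than $\ell/\mu$ members that are not witnesses, since otherwise those members would form a pair with no witness. It therefore has more than $\ell n/k-\ell/\mu\ge n/(7k^2)$ witnesses. So it is enough to find $V$ within distance $O(\sqrt k\log k)$ of all but $n/(7k^2)$ of the points $b_i$.

*Reducing the dimension.* Let $\Lambda=\log(42k^2)$. Select each pair independently with probability $\min(1,\Lambda z_{S,W})$, and let $E$ be the sum of the selected subspaces. Each $i\in N^*$ belongs to no selected pair with probability at most $e^{-\Lambda}$. By Markov's inequality, some outcome has $D:=\dim E\le4\Lambda k$ and misses at most $n/(14k^2)$ agents of $N^*$. For each of the other agents of $N^*$, choose $b_i'\in E$ within distance $1$ of $b_i$. From now on we consider only these agents. If $D\le k$, take $V=E$.

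*Passing to Euclidean space.* John's theorem gives functionals $\varphi_t$ of norm one on $E$ and a probability vector $\pi$ with $\|x\|^2\le D\sum_t\pi_t\varphi_t(x)^2$ for $x\in E$. Extend the functionals by Hahn–Banach. Compose the map $x\mapsto(\sqrt{\pi_t}\varphi_t(x))_t$ with the orthogonal projection onto the image of $E$. This gives a linear map $J$ into $\mathbb R^D$ with
$$|Jx|\le\|x\|\ \text{ everywhere},\qquad\|x\|\le\sqrt D\,|Jx|\ \text{ on }E .$$
The point $y_i=Jb_i'$ is within distance $2$ of $JW$ whenever $i\in S$ and $z_{S,W}>0$.

*A fractional solution.* We claim that some $Q$ with $0\preceq Q\preceq I$ and $\operatorname{tr}Q=D-k-\frac16$ has $y_i^\top Qy_i\le4$ for all $i$. By the minimax theorem, it suffices to achieve $\operatorname{tr}QA\le4$ for each $A=\sum_ip_iy_iy_i^\top$ with $p$ a probability vector.

Order the eigenvectors of $A$ by decreasing eigenvalue. Let $Q$ be $0$ on the first $k$, $\frac56$ on the next, and $1$ on the rest. Let $\lambda$ be the $(k+1)$st eigenvalue. If $\lambda=0$, then $\operatorname{tr}QA=0$. Otherwise form $K$ as in Section 2.2.2 from the columns $\sqrt{p_i/\lambda}\,y_i$. Summing the last inequality of Lemma 3 over the pairs $(S,JW)$, with weights $z_{S,W}$, gives
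$$k+\tfrac16+\frac{\operatorname{tr}QA}{\lambda}=\operatorname{tr}K\le\sum z_{S,W}\dim W+\frac4\lambda\le k+\tfrac16+\frac4\lambda .$$
This proves the claim.

*Rounding.* Apply Lemma 4 to the eigenvalues $q_r$ of $Q$, whose eigenvectors we call $u_r$. Let $V'$ be the orthogonal complement of the $u_r$ with $q_r\ge\frac16$ and, if $j\ge1$, of the random vectors $v_t=\sum_{r\in G_t}\pm\sqrt{q_r/w_t}\,u_r$. Then $\dim V'\le k$, and
$$\operatorname{dist}(y_i,V')^2\le24+\sum_t\langle y_i,v_t\rangle^2 .$$
The variances of the sign sums $\langle y_i,v_t\rangle$ add up to at most $12$. A sign sum $\xi$ of variance $\sigma^2>0$ has $\mathbb E\,e^{\xi^2/(4\sigma^2)}\le\sqrt2$. By convexity, $\mathbb E\exp\big(\sum_t\langle y_i,v_t\rangle^2/48\big)\le\sqrt2$.

Hence, for some choice of signs, all but $\sqrt2ne^{-\Lambda}\le n/(14k^2)$ agents have $\operatorname{dist}(y_i,V')^2\le24+48\Lambda$. Let $V$ be the preimage of $V'$ in $E$. For these agents,
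$$\operatorname{dist}(b_i,V)\le1+\sqrt{D(24+48\Lambda)}=O(\sqrt k\log k).\qquad∎$$

### 4.2 Deviations of Small Dimension

The obstruction in Theorem 3 requires deviations of large dimension.

**Theorem 5.** *In every normed space, some set of at most $k$ data points spans a subspace $V$ with the following property. For every $W$ of dimension $\ell\ge1$ and every $S$ with $|S|>\ell n/(k+1)$, some $i\in S$ has $d_i(V)\le(2^{\ell+1}-1)\,d_i(W)$.*

*Proof.* A finite family of such pairs satisfies the hypothesis of Lemma 5 for some $\mu<(k+1)/n$. Use $f(\ell)=2^{\ell+1}-1$, and put $b_i=a_i/r_i$ for $i\in N^*$. Repeatedly pick the $b_i$ farthest from the span of those already picked, and stop when all are within distance $1$. The final span has $d_i(V)\le r_i$ on $N^*$. By Lemma 5(c), it remains only to show that at most $k$ points are picked.

Suppose that a pair $(S,W)$ of positive weight and dimension $\ell$ contains $\ell+1$ picked agents. Let their points be $x_0,\dots,x_\ell$, in the order picked. When $x_s$ was picked, it was a farthest point, at distance greater than $1$. By Hahn–Banach there is a functional $\varphi_s$ of norm less than $1$ that vanishes on all earlier picks and has $\varphi_s(x_s)=1$ and $|\varphi_s(b_i)|\le1$ for all $i\in N^*$.

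The matrix $M_{st}=\varphi_s(x_t)$ is triangular, with unit diagonal and entries in $[-1,1]$. By back substitution, the absolute values of the entries of $M^{-1}$ sum to at most $f(\ell)$.

Replace each $x_t$ by a nearest point of $W$. This gives a singular matrix $M'$ that differs from $M$ by less than $1/f(\ell)$ in every entry. If $M'v=0$ and $v\ne0$, then
$$\|v\|_1=\|M^{-1}(M-M')v\|_1<\|v\|_1,$$
a contradiction.

So every pair of positive weight contains at most $\dim W$ picked agents. By Lemma 5(a) and (b), the number picked is at most $\sum z_{S,W}\dim W<k+1$. ∎

Metric clustering is a special case. Add a distant base point to a finite metric space, and map each point to its evaluation functional on the Lipschitz functions that vanish at the base point. The distance to the span of a nonempty set of points is then the distance to the nearest of them. The case $\ell=1$ gives a $3$-proportional clustering with centers at agents, which is weaker than the factor $2$ of [4].

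## 5 Conclusion and Open Directions

Proportionality extends from clustering to PCA and to least-squares regression with shared features. In both, an absolute constant is achievable in polynomial time with exact entitlements. For general norms the right factor is $\sqrt k$ up to logarithms.

Several questions remain. The best Euclidean constant lies between $\sqrt{7/6}$ and $6$. We do not know whether one ordered basis can be $O(1)$-proportional at every rank without enlarging coalitions, or whether the factor in Theorem 5 can be made polynomial in $\ell$. Our results also leave open the gap between $2.1508$ and $1+\sqrt2$ for clustering itself.
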